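# Stopping at the First Leaf: The Exact Bias of Value-Guided Backtracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-guided backtracking (VGB) corrects an imperfect process verifier by running a random walk on the tree of partial generations. Its guarantees concern a walk that runs for a prescribed, long time. Its implementation returns the first complete response that the walk meets. We ask how much protection against error amplification survives this change, and we give a sharp answer.

If the verifier is accurate within a factor $\kappa$ and responses have length $H$, the worst-case KL divergence of the first leaf from the target is
$$\Big(\frac{\kappa-1}{\kappa+1}\Big)^2\log H+O_\kappa(1).$$
Errors are therefore still amplified, but only logarithmically, whereas without backtracking the growth is linear. We find the exact coefficient for an interval of Rényi divergences. The resulting formula coincides with the Prause–Smirnov bound for quasisymmetric maps. A logarithmic bound in the reverse KL divergence holds even when the verifier is accurate only on average.

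Two natural shortcuts, adding momentum and stopping at an end-of-sequence token, raise the worst-case error to order $\sqrt H$. Rescaling the values at the leaves makes the bias arbitrarily small in all three cases.

## 1 Introduction

A process verifier scores partial responses of a language model, and a decoding algorithm uses these scores to steer generation. Learned verifiers make mistakes, and a decoder that trusts one at every token accumulates those mistakes along the response. Rohatgi et al. (2025) showed that stochastic backtracking prevents this accumulation. Their algorithm, VGB, extends the random walk of Sinclair and Jerrum (1989).

**This paper determines the accuracy of VGB under the stopping rule with which it is actually run.** Under that rule the output is a hitting distribution, which mixing-time bounds do not describe.

### 1.1 The Guarantee: Backtracking Run to Equilibrium

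The goal is to sample a response of length $H$ from $\pi^\star(y)\propto\pi_{\rm ref}(y)\tau(y)$, where $\pi_{\rm ref}$ is a base model and $\tau\ge0$ is a tilt. The verifier $\hat V$ approximates the value function
$$V^\star(y_{1:h})=\mathbb E_{\pi_{\rm ref}}[\tau(y)\mid y_{1:h}].$$
VGB repeatedly appends or erases one action, with probabilities determined by $\pi_{\rm ref}$ and $\hat V$. Suppose that $\hat V$ is within a factor $\kappa=1+\varepsilon$ of $V^\star$ and is exact on complete responses. Then after $\tilde O(\kappa^4H^2)$ steps, the position of the walk, conditioned on being a leaf, has law close to $\pi^\star$ (Rohatgi et al., 2025, Theorem 4.1).

### 1.2 The Gap: Implementations Stop at the First Leaf

The experiments of Rohatgi et al. halt the walk as soon as it reaches a leaf. A footnote in their Section 5 observes that this can introduce bias and raises the question of the empirical trade-offs. They also report that a momentum variant, stopped in the same way, loses the distributional advantage of VGB. Later work likewise stops the walk early in practice (Jeon, Vuong and Tao, 2026).

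Early stopping discards the mechanism on which the proofs rely. At equilibrium, the verifier's values at interior nodes cancel out of the law of the leaf. At the first hitting time they do not. To our knowledge, no bound on the resulting bias was known. *Does the first leaf escape the curse of horizon?*

### 1.3 Our Contributions

**Pitfalls of first-leaf stopping (Section 3).** A correct stationary distribution does not make the first leaf accurate. With momentum, the worst-case KL error is $\Theta(\sqrt{\varepsilon H})$, and the output can be nearly singular to the target on an instance where plain autoregressive guidance succeeds. With responses of variable length, even a perfect verifier can shorten responses from length about $H$ to length about $\sqrt H$.

**The exact rate of amplification (Sections 4.1 and 4.2).** For VGB itself, the worst-case error grows like $\log H$. We compute the leading coefficient for both KL divergences, the $\chi^2$-divergence, and an interval of Rényi orders. The lower bounds need only two tokens and a verifier that looks at the last token.

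**Average-case error, and a repair (Sections 4.3 and 4.4).** We bound $D_{\rm KL}(\pi^\star\|\text{output})$ by a weighted sum of the verifier's average errors, where position $h$ has weight about $1/(H-h)$. We also show that dividing the leaf values by $\kappa H/\delta$ gives total variation error $\delta$ in at most $4\kappa^2H^2/\delta$ expected steps.

The table summarizes the worst case under uniform error $\varepsilon\le1$.

| Sampler | $D_{\rm KL}(\pi^\star\Vert\text{output})$ | TV error vanishes when |
|---|---|---|
| Action-level sampling | $\Theta(\varepsilon^2H)$ | $\varepsilon\ll H^{-1/2}$ |
| First-leaf VGB with momentum | $\Theta(\sqrt{\varepsilon H})$ for large $\varepsilon H$ | $\varepsilon\ll H^{-1}$ |
| First-leaf VGB | $\frac{\varepsilon^2}{4(1+\varepsilon)}\log H+O(\varepsilon^2)$ | $\varepsilon\ll(\log H)^{-1/2}$ |

### 1.4 Paper Organization

Section 2 defines the samplers, Section 3 gives the negative examples, and Section 4 states the main results. Section 5 lists open questions. Appendix A discusses related work, and Appendices B–D contain the proofs.

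## 2 Preliminaries

**Setting.** We fix a prompt and omit it from the notation. The action set $\mathcal A$ is finite, and prefixes form a tree with root $\varnothing$. The leaves are $\mathcal A^H$, with $H\ge2$. When we speak of *variable length*, we allow any finite prefix tree whose leaves are the complete responses. A node is *interior* if it is neither the root nor a leaf.

Let $Z=V^\star(\varnothing)>0$. A prefix $v$ has target probability $\pi^\star(v)=\pi_{\rm ref}(v)V^\star(v)/Z$, and we call it *live* if $\pi^\star(v)>0$. We write $\mathbb E^\star$ and $\mathbb P^\star$ for $y\sim\pi^\star$. Throughout, $\hat V$ is positive at live non-root nodes and zero at leaves with $\tau=0$. We set $\hat V(\varnothing)=0$ so that no walk moves above the root.

**Verifier error.** We use the two error models of Rohatgi et al., both with exact leaves. Let $\kappa=1+\varepsilon>1$.

**Assumption 2.1 (Uniform error).** $\hat V=\tau$ at leaves, and $V^\star/\kappa\le\hat V\le\kappa V^\star$ at interior nodes.

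**Assumption 2.2 (Average-case error).** $\hat V=\tau$ at leaves, and for $1\le h<H$,
$$\mathbb E^\star\Big[\frac{\hat V(y_{1:h})}{V^\star(y_{1:h})}\Big]\le\kappa,\qquad \mathbb E^\star\Big[\frac{V^\star(y_{1:h})}{\hat V(y_{1:h})}\Big]\le\kappa .$$

We measure a multiplicative error $z>0$ by
$$d(z):=\frac{(z-1)^2}{4z}=\frac{z+z^{-1}-2}{4},\qquad\text{and set}\qquad\Delta:=d(\kappa)=d(1/\kappa).$$

**Divergences.** For a distribution $\omega$ with the same support as $\pi^\star$, define
$$\Lambda_q(\omega):=\frac1{q(q-1)}\log\mathbb E^\star\Big[\Big(\frac{\omega(y)}{\pi^\star(y)}\Big)^q\Big],$$
extended continuously to $q\in\{0,1\}$. For $q>0$ this is the Rényi divergence of order $q$, divided by $q$. In particular,
$$\Lambda_0=D_{\rm KL}(\pi^\star\|\omega),\qquad\Lambda_1=D_{\rm KL}(\omega\|\pi^\star),\qquad\Lambda_2=\tfrac12\log\big(1+D_{\chi^2}(\omega\|\pi^\star)\big).$$

### 2.1 The Samplers

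Each sampler starts at the root and returns the first leaf that it visits. We assume that transitions are computed exactly, which takes $O(|\mathcal A|)$ evaluations per step.

**Action-level sampling.** From $v$, move to a child $w$ with probability proportional to $\pi_{\rm ref}(w\mid v)\hat V(w)$.

**First-leaf VGB.** From $v$, move to a child $w$ with weight $\pi_{\rm ref}(w\mid v)\hat V(w)$, or to the parent with weight $\hat V(v)$. This is the small-alphabet implementation of Rohatgi et al. (2025, Appendix E.1). We denote its output law by $\omega$.

**First-leaf VGB with momentum.** The lifting of Hayes and Sinclair (2010) doubles each node, replaces each edge by a directed cycle, and cancels opposing flows between the two copies of a node. We use the following explicit form. Put
$$W(v)=\sum_w\pi_{\rm ref}(w\mid v)\hat V(w),\qquad M(v)=\max\{\hat V(v),W(v)\}.$$

- From $(v,\downarrow)$, move to $(w,\downarrow)$ with probability $\pi_{\rm ref}(w\mid v)\hat V(w)/M(v)$ for each child $w$. Otherwise move to $(v,\uparrow)$.
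- From $(v,\uparrow)$, move to $(\mathrm{parent}(v),\uparrow)$ with probability $\hat V(v)/M(v)$. Otherwise move to $(v,\downarrow)$.

The chain starts at $(\varnothing,\downarrow)$. We denote its output law by $\omega_{\rm mom}$.

## 3 Pitfalls of First-Leaf Stopping

We begin with two examples in which the first leaf is far from the target. Details are in Appendix C.

**Example 3.1 (Variable length).** At each step, let $\pi_{\rm ref}$ end the response with probability $1/H$ and otherwise emit the token $0$, up to length $H$. Take $\tau\equiv1$ and the perfect verifier $\hat V\equiv1$. Under $\pi^\star$, the response has full length with probability at least $1/e$. In contrast,
$$\omega(|y|>h)\le2\sqrt H\,e^{-h/(8\sqrt H)}.$$
Thus $D_{\rm KL}(\pi^\star\|\omega)=\Omega(\sqrt H)$ and $D_{\rm TV}(\omega,\pi^\star)\to1$. ◁

Padding all responses to a common length, as Rohatgi et al. do, avoids this failure. Momentum brings it back at fixed length. The lifted chain crosses a subtree with consistent values without turning around, so such a subtree acts like an early leaf.

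**Example 3.2 (Momentum).** Let $\mathcal A=\{0,1\}$, $\pi_{\rm ref}=\mathrm{Ber}(1/H)^{\otimes H}$, $\tau\equiv1$ and $\varepsilon\le1$. Set $\hat V(0^h)=1/\kappa$ for odd $h<H$, and $\hat V=1$ at all other non-root nodes. Action-level sampling has KL error at most $\varepsilon^2/2$. Yet as $\varepsilon H\to\infty$,
$$D_{\rm KL}(\pi^\star\|\omega_{\rm mom})=\Omega(\sqrt{\varepsilon H}),\qquad D_{\rm TV}(\omega_{\rm mom},\pi^\star)\to1.\qquad\triangleleft$$

Both examples are worst possible up to constants.

**Proposition 3.1.** *Under Assumption 2.1,*
$$D_{\rm KL}(\pi^\star\|\omega_{\rm mom})\le\sqrt{2\varepsilon H},\qquad D_{\rm TV}(\omega_{\rm mom},\pi^\star)\le2\varepsilon H.$$
*Under the same assumption with variable length, first-leaf VGB satisfies $D_{\rm KL}(\pi^\star\|\omega)\le\sqrt{\kappa\,\mathbb E^\star|y|}$.*

## 4 Taming the First Leaf: Logarithmic Error Amplification

At fixed length and without momentum, the first leaf is far more accurate. We describe its law, then state guarantees under each error model, and then remove the remaining bias.

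### 4.1 The Output Law

Let $a\ge0$ be a function on live non-root nodes that is positive at leaves. Set $r=0$ at leaves, and define recursively
$$s(v):=a(v)+r(v),\qquad\frac1{r(u)}:=\sum_{v}\frac{\pi^\star(v\mid u)}{s(v)},\qquad\omega_a(v\mid u):=\pi^\star(v\mid u)\frac{r(u)}{s(v)},\tag{1}$$
where $v$ ranges over the live children of $u$. The last formula defines a distribution $\omega_a$ on leaves. In electrical terms, $a(v)/\pi^\star(v)$ is the resistance of the edge above $v$, and $r(v)/\pi^\star(v)$ is the effective resistance below $v$.

**Lemma 4.1.** *For fixed or variable length, $\omega=\omega_a$ with $a=V^\star/\hat V$. Likewise $\omega_{\rm mom}=\omega_{\tilde a}$, where $\tilde a=V^\star/\hat V$ at leaves and*
$$\tilde a(v)=V^\star(v)\Big(\frac1{\hat V(v)}-\frac1{W(v)}\Big)_+\quad\text{at interior nodes.}$$

The first statement is the classical description of harmonic measure on a tree. It says that first-leaf VGB is action-level sampling with the smoothed verifier $V^\star/s$. With $n$ actions remaining, $s(v)$ is of order $n$ and the error at $v$ itself is only one summand.

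It also shows that the verifier's values at interior nodes that are not live have no effect on $\omega$. Overrating a dead end costs time but causes no bias.

**Example 4.1 (Isolated errors are not amplified).** Take the ABC instance of Rohatgi et al. (2025, Example 3.1), with exact leaves. Here $\pi^\star$ is uniform on $\{\mathfrak a,\mathfrak b\}^H$, and $\hat V$ overrates prefixes ending in $\mathfrak a$ by the factor $\kappa$. Action-level sampling has KL error $\frac{H-1}2\log(1+\Delta)$. First-leaf VGB has $D_{\rm KL}(\pi^\star\|\omega)\le\varepsilon^2/12$ for every $H$ (Appendix D.5). ◁

Smoothing cannot remove an error that persists for a constant fraction of the remaining length. Such an error can recur each time that length halves, which suggests a total bias of order $\log H$.

### 4.2 Sharp Guarantees: Uniform Error

**Theorem 4.1 (Main result).** *Let $\kappa>1$ and $-\frac2{\kappa-1}<q<\frac{2\kappa}{\kappa-1}$, and put*
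$$\theta_q:=\frac{\Delta}{1+q\Delta}.$$
*There is a constant $C=C(\kappa,q)$ such that the following hold for all $H\ge2$.*

1. *Every instance satisfying Assumption 2.1 has $\Lambda_q(\omega)\le\theta_q\log H+C$.*
2. *Some such instance, with $|\mathcal A|=2$ and $\tau\equiv1$, has $\Lambda_q(\omega)\ge\theta_q\log H-C$.*

*For fixed $q$, we have $C=O(\varepsilon^2)$ as $\varepsilon\to0$.*

The interval of orders always contains $[0,2]$. In the hard instance, the base model is a two-state Markov chain that changes token with probability of order $1/n$ when $n$ tokens remain. The verifier overrates one token and underrates the other.

**Corollary 4.1.** *Consider the worst case over instances satisfying Assumption 2.1.*

1. *(KL divergence.) Up to $O_\kappa(1)$, the divergence $D_{\rm KL}(\omega\|\pi^\star)$ is $\big(\frac{\kappa-1}{\kappa+1}\big)^2\log H$, and $D_{\rm KL}(\pi^\star\|\omega)$ is $\frac{(\kappa-1)^2}{4\kappa}\log H$.*
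2. *(Total variation.) Let $\varepsilon\le1$ depend on $H$. The total variation error tends to $0$ if $\varepsilon^2\log H\to0$, and to $1$ if $\varepsilon^2\log H\to\infty$.*
3. *(Coverage.) Fix $\kappa$ and let $H\to\infty$. The probability $\mathbb P^\star[\pi^\star(y)/\omega(y)\ge H^\gamma]$ tends to $0$ if $\gamma>\Delta$, and to $1$ if $\gamma<\Delta$.*

Theorem 4.2 of Rohatgi et al. shows that the long-run walk covers typical responses within a factor $O(H)$. By part 3, this linear coverage survives first-leaf stopping when $\kappa<3+2\sqrt2$, and can fail when $\kappa>3+2\sqrt2$.

**Remark 4.1 (A parallel with quasisymmetric maps).** Theorem 4.1 says that the extremal growth exponent of $\mathbb E^\star[(\omega/\pi^\star)^q]$ is
$$\frac{q(q-1)}{q+4\kappa/(\kappa-1)^2}.$$
The positive part of this expression, on the same interval of $q$, is the upper bound of Prause and Smirnov (2011, Theorem 3.1) on the integral means spectrum of $\kappa$-quasiconformal self-maps of the disk. Their proof uses holomorphic motions. Ours is elementary and independent of theirs, and on trees the bound is attained.

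### 4.3 Guarantees under Average-Case Error

At $q=0$, the proof needs no uniform bound on the verifier. Define the average error at position $h$ by
$$\Delta_h:=\mathbb E^\star\Big[d\Big(\frac{\hat V(y_{1:h})}{V^\star(y_{1:h})}\Big)\Big],\qquad\bar\Delta:=\max_h\Delta_h.$$

**Theorem 4.2.** *For every verifier,*
$$D_{\rm KL}(\pi^\star\|\omega)\le\sum_{h=1}^{H-1}\Delta_h\log\Big(1+\frac1{H-h}\Big)+4\Delta_H.\tag{2}$$
*For $h<H$, the marginals of the first $h$ actions satisfy*
$$D_{\rm KL}(\pi^\star_{1:h}\|\omega_{1:h})\le\bar\Delta\Big(\log\frac H{H-h}+4\Big).\tag{3}$$
*In particular, Assumption 2.2 implies $D_{\rm KL}(\pi^\star\|\omega)\le\frac\varepsilon2\log H$.*

The coefficient in front of the sum in (2) is optimal, because the hard instance of Theorem 4.1 has $\Delta_h=\Delta$ for all $h<H$. By (3), all dependence on the horizon comes from the end of the response. For example, the first $90\%$ of the actions have error at most $7\bar\Delta$ for every $H$.

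**Overview of analysis.** We follow the resistance per remaining action along a response. At a branching, this quantity is a martingale under $\omega$, and its reciprocal is a martingale under $\pi^\star$. Along an edge it solves a linear differential equation in the time variable $\log(H/\text{remaining length})$. We construct a potential that accounts exactly for the branchings and grows at rate at most $\theta_q$ along the edges. The deficit is a perfect square, and its zeros determine the hard instance.

### 4.4 Removing the Bias: Damped Leaves

For $m\ge1$, *damping by $m$* means using $\hat V=\tau/m$ at the leaves. The sampler is otherwise unchanged and still returns its first leaf.

**Proposition 4.1.** *Let $\delta\in(0,1)$ and $m=\kappa H/\delta$. Under Assumption 2.2, first-leaf VGB damped by $m$ has total variation error at most $\delta$. If $\hat V$ vanishes at nodes that are not live, the expected number of steps is at most $4\kappa^2H^2/\delta$ with damping, and at most $2\kappa^2H^2$ without it.*

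*Under Assumption 2.1, the same total variation bound holds with momentum, and for variable length at most $H$.*

For comparison, the average-case theorem of Rohatgi et al. uses $\tilde O(\kappa^6H^5\delta^{-4})$ steps and guarantees coverage only, although it does not require exact leaves.

## 5 Conclusion

Stopping VGB at its first leaf retains most of the benefit of backtracking. The worst-case divergence is logarithmic in the horizon, with an explicit optimal coefficient, and its growth comes from the last part of the response. This behavior relies on the diffusive motion of the walk and on all leaves having the same depth. Two questions remain open.

- **Approximate transitions.** Large-vocabulary implementations choose each move from a few sampled candidates. We have not analyzed the additional bias that this introduces.
- **Graphs with cycles.** Backtracking for masked diffusion models takes place on a graph of partial assignments, where the recursion (1) is unavailable. We do not know the worst-case first-leaf bias there.

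## References

- D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability*, 1984.
- A. K. Chandra, P. Raghavan, W. L. Ruzzo, R. Smolensky and P. Tiwari. The electrical resistance of a graph captures its commute and cover times. *Computational Complexity*, 1996.
- N. Curien and J.-F. Le Gall. The harmonic measure of balls in random trees. *Annals of Probability*, 2017.
- N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster and A. Krishnamurthy. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.
- T. P. Hayes and A. Sinclair. Liftings of tree-structured Markov chains. *APPROX-RANDOM*, 2010.
- O. Ivrii. Quasicircles of dimension $1+k^2$ do not exist. arXiv:1511.07240, 2015.
- K. Jeon and M. Tao. Imperfect verifiers, exact targets: Inference-time scaling for continuous generation. arXiv:2610.15281, 2026.
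- K. Jeon, T.-D. Vuong and M. Tao. VGB for masked diffusion model: Efficient test-time scaling for reward satisfaction and sample editing. arXiv:2606.28301, 2026.
- R. Lyons, R. Pemantle and Y. Peres. Ergodic theory on Galton–Watson trees: Speed of random walk and dimension of harmonic measure. *Ergodic Theory and Dynamical Systems*, 1995.
- R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.
- I. Prause and S. Smirnov. Quasisymmetric distortion spectrum. *Bulletin of the London Mathematical Society*, 2011. arXiv:0910.4723.
- D. Rohatgi, A. Shetty, D. Saless, Y. Li, A. Moitra, A. Risteski and D. J. Foster. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.
- A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 1989.
- S. Smirnov. Dimension of quasicircles. *Acta Mathematica*, 2010.
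- Y. Zhu and Y. Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381, 2026.

# Part I: Additional Discussion

## A Additional Related Work

**Guided sampling.** Zhu and Lu (2026) analyze sequential Monte Carlo under a bound on the Bellman error. Golowich et al. (2026) analyze it under $\chi^2$-type average errors, and they couple VGB with a particle method. With constant error and coverage parameters, their Theorem 1.1 reaches total variation $\delta$ with $O(H^2/\delta^2)$ particles, hence $O(H^3/\delta^2)$ particle moves. For bounded alphabets, Proposition 4.1 needs $O(H^2/\delta)$ evaluations.

Jeon, Vuong and Tao (2026) extend VGB to masked diffusion, and Jeon and Tao (2026) extend it to continuous generation. The former prove mixing bounds and also bound the *time* at which the momentum chain first reaches a leaf. Our subject is the *law* of that leaf.

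**Harmonic measure on trees.** Expressing hitting probabilities through effective conductances is standard (Lyons and Peres, 2016). Lyons, Pemantle and Peres (1995) used this to prove that harmonic measure on supercritical Galton–Watson trees lives on a set of smaller dimension than the boundary. The closest probabilistic precedent is Curien and Le Gall (2017). They show that on critical random trees, the hitting distribution of a level concentrates on a polynomially small fraction of that level. These results concern specific random models, whereas Theorem 4.1 solves an extremal problem over all targets and all bounded perturbations of the conductances.

**Sharp inequalities.** Our potential argument is an instance of the Bellman-function method for martingales (Burkholder, 1984). With $k=(\kappa-1)/(\kappa+1)$, the constant $k^2$ of Corollary 4.1 also appears in Smirnov's (2010) bound $1+k^2$ on the dimension of quasicircles. That planar bound is not sharp for small $k$ (Ivrii, 2015). We make no new claim about planar maps.

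# Part II: Proofs

## B The Output Law and Its Basic Properties

**Proof of Lemma 4.1.** Put $c(v)=\pi_{\rm ref}(v)\hat V(v)/Z$. Let $c_+(v)=\pi_{\rm ref}(v)W(v)/Z$ be the sum of $c$ over the children of $v$. Then VGB is the random walk with conductance $c(v)$ on the edge above $v$. Both chains are finite and can reach a leaf from every reachable state, so both stop almost surely.

For a reachable non-root node $v$, let $t(v)$ be the probability that the chain, having just entered $v$ from its parent, stops before returning to that parent. Put $g(v)=c(v)t(v)$, with $g=0$ at unreachable nodes. Let $G(v)$ be the sum of $g$ over the children of $v$. If $v$ is not live, no leaf below it is reachable, so $g(v)=0$. At a live leaf, $g=c$.

Each descent from a node $u$ chooses the child $v$ with probability $c(v)/c_+(u)$, and then leads to a stop with probability $t(v)$. Successive descents are independent and identically distributed. Hence, given that the chain stops before leaving the subtree of $u$, its last descent enters $v$ with probability $g(v)/G(u)$. That descent then continues as a visit to $v$ conditioned on stopping. So the output law has conditional probabilities $g(v)/G(u)$.

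It remains to compute $g$ at a live interior node. We omit the argument $v$. For VGB, a first-step analysis gives $(c+c_+)t=G+(c_+-G)t$. Therefore
$$1/g=1/c+1/G.$$

With momentum there are two cases. If $c\ge c_+$, the chain descends with probability $c_+/c$ and leaves after any failed descent, so $g=G$. If $c<c_+$, it always descends, and after a failure it tries again with probability $1-c/c_+$. Thus
$$t=\frac G{c_+}+\Big(1-\frac G{c_+}\Big)\Big(1-\frac c{c_+}\Big)t.$$
In both cases,
$$1/g=(1/c-1/c_+)_++1/G.$$

Multiply each recursion by $\pi^\star(v)=\pi_{\rm ref}(v)V^\star(v)/Z$. Then $s=\pi^\star/g$ and $r=\pi^\star/G$ solve (1), with $a$ for VGB and with $\tilde a$ for momentum. Finally, $g(v)/G(u)=\pi^\star(v\mid u)r(u)/s(v)$. ∎

For a live response $y$, write $a_h,r_h,s_h$ for the values at $y_{1:h}$. Multiplying the conditional probabilities in (1) gives, for $h<|y|$,
$$\frac{\pi^\star(y_{1:h})}{\omega_a(y_{1:h})}=\frac{r_h}{r_0}\prod_{j=1}^h\Big(1+\frac{a_j}{r_j}\Big),\qquad\frac{\pi^\star(y)}{\omega_a(y)}=\frac{a(y)}{r_0}\prod_{j=1}^{|y|-1}\Big(1+\frac{a_j}{r_j}\Big).\tag{4}$$

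**Lemma B.1.** *Suppose that the length is fixed and $a>0$. For $0\le h<H$ and $n=H-h$,*
$$\mathbb E^\star[r_h]\le\sum_{j>h}\mathbb E^\star[a_j],\qquad\mathbb E^\star[n^2/r_h]\le\sum_{j>h}\mathbb E^\star[1/a_j].$$

**Proof.** A harmonic mean is at most the arithmetic mean, so $r_h\le\mathbb E^\star[a_{h+1}+r_{h+1}\mid y_{1:h}]$. Iterating gives the first bound. The second bound is an equality for $n=1$. For $n\ge2$ it follows by induction from (1) and the Cauchy–Schwarz inequality $n^2/(a+r)\le1/a+(n-1)^2/r$. ∎

**Lemma B.2.** *Allow variable length. Suppose that $a=m$ at all live leaves, and put $A=\mathbb E^\star\sum_{1\le h<|y|}a_h$. Then*
$$D_{\rm TV}(\omega_a,\pi^\star)\le A/m,\qquad D_{\rm KL}(\pi^\star\|\omega_a)\le\sqrt{A/m}.$$

**Proof.** By induction, $r\ge m$ at every live non-leaf. So (4) gives
$$\frac{\omega_a(y)}{\pi^\star(y)}\ge\exp\Big(-\sum_{h<|y|}\frac{a_h}m\Big)\ge1-\sum_{h<|y|}\frac{a_h}m.$$
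Since $D_{\rm TV}(\omega_a,\pi^\star)=\mathbb E^\star(1-\omega_a/\pi^\star)_+$, the first bound follows.

For the second bound, the inequality $\log z\le\sqrt z-1/\sqrt z$ for $z\ge1$ gives $\log(s/r)\le\sqrt{a\,(1/r-1/s)}$. In the next display, sums run over live interior nodes. By (4), the bound $r_0\ge m$, and Cauchy–Schwarz,
$$D_{\rm KL}(\pi^\star\|\omega_a)\le\sum_v\pi^\star(v)\log\frac{s(v)}{r(v)}\le\sqrt A\,\Big(\sum_v\Big[\frac{\pi^\star(v)}{r(v)}-\frac{\pi^\star(v)}{s(v)}\Big]\Big)^{1/2}.$$
By (1), $\pi^\star(v)/r(v)$ is the sum of $\pi^\star/s$ over the live children of $v$. The last sum therefore telescopes to $1/m-1/r_0\le1/m$. ∎

## C Proofs from Section 3

**Proof of Proposition 3.1.** Assumption 2.1 gives $\hat V\ge V^\star/\kappa$ and $W\le\kappa V^\star$. Hence $\tilde a\le\kappa-1/\kappa\le2\varepsilon$ at interior nodes. For VGB we have $a\le\kappa$. Apply Lemmas 4.1 and B.2 with $m=1$. ∎

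Both examples are instances of the following lemma.

**Lemma C.1.** *Let $\alpha\le1$ and $N:=\sqrt{\alpha H}\ge1$. Suppose that a path $v_0=\varnothing,v_1,\dots,v_{H-1}$ has these properties:*

- *For $h\le H-2$, the node $v_h$ has one child besides $v_{h+1}$. That child has conditional $\pi^\star$-probability $1/H$ and has $s=1$.*
- *$r(v_{H-1})=1$.*
- *$a(v_h)\le\alpha$ for $1\le h\le H-1$, with equality for odd $h$.*

*Then $\omega_a(v_h)\le2Ne^{-Nh/(8H)}$ for all $h\le H-1$. As $N\to\infty$, we have $D_{\rm KL}(\pi^\star\|\omega_a)=\Omega(N)$ and $D_{\rm TV}(\omega_a,\pi^\star)\to1$.*

**Proof.** Let $B=1+N$. We show by downward induction that $1\le r(v_h)\le B$. The lower bound is immediate from (1). For the upper bound, the induction hypothesis gives
$$\frac1{r(v_h)}\ge\frac1H+\frac{1-1/H}{B+\alpha}.$$
The right side is at least $1/B$ exactly when $B(B+\alpha-1)\ge\alpha H$. This holds because $B(B-1)\ge N^2$.

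For odd $j$ we now have $1+a_j/r_j\ge1+\alpha/B\ge e^{\alpha/(2B)}$. At least $h/2$ of the indices $j\le h$ are odd. By (4) and $B\le2N$,
$$\omega_a(v_h)\le Be^{-\alpha h/(4B)}\le2Ne^{-Nh/(8H)}.$$

For any event $E$, data processing gives $D_{\rm KL}(\pi^\star\|\omega_a)\ge\pi^\star(E)\log(1/\omega_a(E))-\log2$. Let $E$ be the event that the response passes through $v_{H-1}$. Then $\pi^\star(E)\ge1/e$ and $\omega_a(E)\le2Ne^{-N/16}$, which proves the KL bound.

Finally, take $h=\lceil H/\sqrt N\rceil$ and note that $H\ge N^2$. Then $\pi^\star(v_h)\ge1-h/H\to1$, while $\omega_a(v_h)\le2Ne^{-\sqrt N/8}\to0$. ∎

**Details for Example 3.1.** Here $a\equiv1$. The end-of-sequence child of $0^h$ is a leaf, so it has $s=1$. Both children of $0^{H-1}$ are leaves. Lemma C.1 applies with $v_h=0^h$ and $\alpha=1$. ∎

**Details for Example 3.2.** For odd $h<H$ we have $\hat V(0^h)=1/\kappa$ and $W(0^h)=1$, so $\tilde a(0^h)=\varepsilon$. At all other interior nodes, $\hat V=1\ge W$, so $\tilde a=0$. Hence $s=1$ at every prefix that contains a $1$. Lemma C.1 applies with $v_h=0^h$ and $\alpha=\varepsilon$.

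Action-level sampling either uses the correct conditional law or multiplies the odds of the token $1$ by $\kappa$. In the second case, the KL divergence of the correct conditional law from the altered one is
$$\log(1+\varepsilon/H)-\frac{\log(1+\varepsilon)}H\le\frac{\varepsilon^2}{2H}.$$
The chain rule gives a total of at most $\varepsilon^2/2$. ∎

## D Proofs from Section 4

### D.1 Interpolating along Edges

Let $a=V^\star/\hat V$ and fix a live response $y$. Define the resistance per remaining action below and above each edge:
$$x_h:=\frac{r_h}{H-h}\quad(0\le h<H),\qquad u_h:=\frac{s_h}{H-h+1}\quad(1\le h\le H).$$
Thus $u_H=a_H$. Equation (1) gives
$$\frac{\omega(y_h\mid y_{<h})}{\pi^\star(y_h\mid y_{<h})}=\frac{x_{h-1}}{u_h},\qquad\mathbb E_\omega[u_h\mid y_{<h}]=x_{h-1},\qquad\mathbb E^\star\Big[\frac1{u_h}\Bigm| y_{<h}\Big]=\frac1{x_{h-1}}.\tag{5}$$

For $1\le h<H$, put $n=H-h$ and define
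$$X_h(R):=\frac{r_h+(R-n)a_h}{R},\qquad n\le R\le n+1.$$
Then $X_h(n)=x_h$, $X_h(n+1)=u_h$, and $RX_h'(R)=a_h-X_h(R)$. Hence every continuously differentiable $\Phi$ satisfies
$$\Phi(x_h)-\Phi(u_h)=\int_n^{n+1}\Phi'(X_h)\,(X_h-a_h)\,\frac{dR}R.\tag{6}$$

We also use the following identity, valid for all $a>0$ and all real $z$:
$$(z-1)(z-a)+d(a)z^2=a\Big(\frac{(1+a)z}{2a}-1\Big)^2.\tag{7}$$
Both sides equal $\frac{(1+a)^2}{4a}z^2-(1+a)z+a$.

### D.2 Proof of Theorem 4.1: Uniform Error

Under Assumption 2.1 we have $u_H=1$. Induction in (1) shows that $x_h$, $u_h$ and $X_h(R)$ all lie in $I:=[1/\kappa,\kappa]$. Write $\eta=\kappa-1/\kappa$ for the length of $I$.

**The potential.** The range of $q$ is equivalent to
$$\frac{\kappa+1}{2\kappa}<1+q\Delta<\frac{\kappa+1}2.\tag{8}$$
Put $b=1/(1+q\Delta)$. Then $0<b<2$, $1/b\in I$ and $\theta_q=b\Delta$. Define the affine function
$$\psi(x):=q-(q-1)bx=b\big(x+q(1-x)+q^2\Delta\big).$$
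At either endpoint $x$ of $I$ we have $\Delta=(1-x)^2/(4x)$, and therefore
$$\psi(x)=bx\Big(1+\frac{q(1-x)}{2x}\Big)^2.$$
This vanishes only if $q=2\kappa/(\kappa-1)$ or $q=-2/(\kappa-1)$. Hence $\psi_0:=\min_I\psi$ is positive. For $x\in I$, set
$$\Phi(x):=\int_{1/b}^x\frac{1-bt}{t\,\psi(t)}\,dt.$$
The integrand has the sign of $1/b-t$, and its absolute value is at most $2\kappa|t-1/b|/\psi_0$. Thus
$$-\kappa\eta^2/\psi_0\le\Phi\le0\quad\text{on }I.\tag{9}$$
Moreover,
$$e^{q(q-1)\Phi(x)}=(bx)^{q-1}\psi(x).\tag{10}$$
Indeed, both sides equal $1$ at $x=1/b$, and both have logarithmic derivative $q(q-1)(1-bx)/(x\psi(x))$.

**Lemma D.1.** *Let $F(y)=\sum_{h=1}^H[\Phi(x_{h-1})-\Phi(u_h)]$. Then $\min_yF(y)\le\Lambda_q(\omega)\le\max_yF(y)$, where $y$ ranges over live responses.*

**Proof.** Suppose first that $q\notin\{0,1\}$. Since $\psi$ is affine and positive on $I$, the second identity in (5) shows that
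$$\nu(y_h\mid y_{<h}):=\omega(y_h\mid y_{<h})\,\frac{\psi(u_h)}{\psi(x_{h-1})}$$
defines a probability distribution $\nu$ on live responses. By (5) and (10),
$$\omega(y)\Big(\frac{\omega(y)}{\pi^\star(y)}\Big)^{q-1}=\nu(y)\prod_{h=1}^H\frac{x_{h-1}^{q-1}\psi(x_{h-1})}{u_h^{q-1}\psi(u_h)}=\nu(y)\,e^{q(q-1)F(y)}.$$
Summing over $y$ gives
$$\Lambda_q(\omega)=\frac1{q(q-1)}\log\mathbb E_\nu\big[e^{q(q-1)F}\big].$$
This lies between $\min F$ and $\max F$ for either sign of $q(q-1)$. On a fixed instance, $\Lambda_q$ and $F$ are continuous in $q$, which gives the cases $q=0$ and $q=1$. ∎

**The upper bound.** Define the deficit $\sigma(a,x):=\theta_q-\Phi'(x)(x-a)$. Put $z=bx$, so that $x=(1+q\Delta)z$. Then
$$x\psi(x)\,\sigma(a,x)=\Delta z\big(q-(q-1)z\big)-\big((1+q\Delta)z-a\big)(1-z)=(z-1)(z-a)+\Delta z^2.$$
By (7), this becomes
$$x\psi(x)\,\sigma(a,x)=\big(\Delta-d(a)\big)(bx)^2+a\Big(\frac x{\xi(a)}-1\Big)^2,\qquad\xi(a):=\frac{2a(1+q\Delta)}{1+a}.\tag{11}$$
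Since $d\le\Delta$ on $I$, we have $\sigma\ge0$ on $I\times I$.

Regroup the sum defining $F$ and apply (6). The intervals of integration together cover $[1,H]$, so
$$F(y)=\theta_q\log H+\Phi(x_0)-\Phi(1)-S(y),\qquad S(y):=\sum_{h=1}^{H-1}\int_{H-h}^{H-h+1}\sigma\big(a_h,X_h(R)\big)\frac{dR}R.\tag{12}$$
As $S\ge0$, Lemma D.1 and (9) give
$$\Lambda_q(\omega)\le\theta_q\log H+\kappa\eta^2/\psi_0.$$

**The hard instance.** By (11), the deficit vanishes when $a$ is an endpoint of $I$ and $x=\xi(a)$. We construct an instance that stays close to these two states along every response.

Put $a_+=\kappa$, $a_-=1/\kappa$ and $\xi_\pm=\xi(a_\pm)$. By (8),
$$a_-<\xi_-<\xi_+<a_+.\tag{13}$$
Let $\mathcal A=\{+,-\}$ and $\tau\equiv1$, so that $V^\star\equiv1$ and $\pi^\star=\pi_{\rm ref}$. The *type* of a prefix is its last token, and the root has type $+$. Set $\hat V=1/a_i$ at interior nodes of type $i$, and $\hat V=1$ at leaves. Assumption 2.1 holds.

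We choose $\pi_{\rm ref}$ from the leaves upward so that every node of type $i$ and depth $H-n$ has
$$r=\rho_i(n):=1+(n-1)\xi_i\qquad(1\le n\le H).$$
For $n=1$, let the last token be uniform, which gives $r=1$. For $n\ge2$, a child of type $j$ has
$$s=s_j(n):=a_j+\rho_j(n-1)=\rho_j(n)+a_j-\xi_j.$$
By (13), $s_-(n)<\rho_-(n)<\rho_+(n)<s_+(n)$. So $1/\rho_i(n)$ is a convex combination of $1/s_+(n)$ and $1/s_-(n)$ with positive weights. Use these weights as the next-token probabilities at nodes of type $i$ and depth $H-n$. Then (1) gives $r=\rho_i(n)$, as required.

**The lower bound.** Consider any response and any $1\le h<H$. Write $i=y_h$ and $n=H-h$. For $R\in[n,n+1]$,
$$R\,\big(X_h(R)-\xi_i\big)=(1-\xi_i)+(R-n)(a_i-\xi_i).$$
Hence $|X_h(R)-\xi_i|\le2\eta/R$. Since $d(a_i)=\Delta$, equation (11) gives
$$\sigma\big(a_i,X_h(R)\big)=\frac{a_i\,(X_h-\xi_i)^2}{\xi_i^2\,X_h\,\psi(X_h)}\le\frac{4\kappa^4\eta^2}{\psi_0R^2}.$$
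Integrating against $dR/R$ over $[1,H]$ gives $S(y)\le2\kappa^4\eta^2/\psi_0$ for every $y$. By Lemma D.1, (9) and (12),
$$\Lambda_q(\omega)\ge\theta_q\log H-3\kappa^4\eta^2/\psi_0.$$

Both parts of the theorem therefore hold with $C=3\kappa^4\eta^2/\psi_0$. For fixed $q$ and $\varepsilon\to0$, we have $\psi_0\to1$ and $\eta\le2\varepsilon$, so $C=O(\varepsilon^2)$. ∎

**Proof of Corollary 4.1.** Part 1 follows from $\theta_0=\Delta$ and $\theta_1=\Delta/(1+\Delta)=(\kappa-1)^2/(\kappa+1)^2$.

For part 2, let $\varepsilon\le1$. At $q=1$ we have $\psi_0=1$, so $\Lambda_1=O(\varepsilon^2\log H)$. Pinsker's inequality gives the first claim. At $q=1/2$ we have $\psi_0\ge1/2$, so $C$ is bounded, and $\theta_{1/2}\ge\varepsilon^2/9$. On the hard instance for $q=1/2$,
$$1-D_{\rm TV}(\omega,\pi^\star)\le\sum_y\sqrt{\omega(y)\pi^\star(y)}=e^{-\Lambda_{1/2}/4},$$
which tends to $0$ when $\varepsilon^2\log H\to\infty$.

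For part 3, put $L=\omega/\pi^\star$ and note that $(1-q)\theta_q\to\Delta$ as $q\to0$. If $\gamma>\Delta$, choose a small $q<0$ with $(1-q)\theta_q<\gamma$. On every instance, Markov's inequality gives
$$\mathbb P^\star[L\le H^{-\gamma}]\le H^{q\gamma}\,\mathbb E^\star[L^q]=O\big(H^{q(\gamma-(1-q)\theta_q)}\big)\to0.$$
If $\gamma<\Delta$, choose a small $q>0$ with $(1-q)\theta_q>\gamma$. On the hard instance for this $q$, the same expression bounds $\mathbb P^\star[L>H^{-\gamma}]$, and it again tends to $0$. ∎

### D.3 Proof of Theorem 4.2: Average-Case Error

We use the potential for $q=0$, which is defined on all of $(0,\infty)$:
$$\Phi(x)=1-\frac1x-\log x.$$
The inequalities $1-1/x\le\log x\le x-1$ give $-4d(x)\le\Phi(x)\le0$. By (7), for all $a,x>0$,
$$\Phi'(x)(x-a)=-\frac{(x-1)(x-a)}{x^2}\le d(a).$$
Thus (6) yields, for $1\le j<H$,
$$\mathbb E^\star[\Phi(x_j)-\Phi(u_j)]\le\Delta_j\log\Big(1+\frac1{H-j}\Big).\tag{14}$$

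The first and third identities in (5) give, for every $h\le H$,
$$D_{\rm KL}(\pi^\star_{1:h}\|\omega_{1:h})=\sum_{j=1}^h\mathbb E^\star\Big[\log\frac{u_j}{x_{j-1}}\Big]=\sum_{j=1}^h\mathbb E^\star[\Phi(x_{j-1})-\Phi(u_j)].$$

For $h=H$, the right side equals
$$\Phi(x_0)-\mathbb E^\star[\Phi(a_H)]+\sum_{j=1}^{H-1}\mathbb E^\star[\Phi(x_j)-\Phi(u_j)].$$
Now (2) follows from (14) and $-4d\le\Phi\le0$.

For $h<H$, the right side equals
$$\Phi(x_0)-\mathbb E^\star[\Phi(x_h)]+\sum_{j=1}^{h}\mathbb E^\star[\Phi(x_j)-\Phi(u_j)].$$
By (14), the sum is at most $\bar\Delta\log\frac H{H-h}$. By Lemma B.1,
$$-\mathbb E^\star[\Phi(x_h)]\le\mathbb E^\star[x_h+1/x_h-2]\le\frac1{H-h}\sum_{j>h}4\Delta_j\le4\bar\Delta.$$
This proves (3).

Finally, Assumption 2.2 gives $\Delta_H=0$ and $\Delta_h\le(2\kappa-2)/4=\varepsilon/2$. The logarithms in (2) sum to $\log H$. ∎

### D.4 Proof of Proposition 4.1: Damped Leaves

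Damping sets $a=m$ at live leaves and does not change $a$ elsewhere. Assumption 2.2 gives $A\le\kappa H$, so Lemma B.2 bounds the total variation error by $\delta$. Under Assumption 2.1 we have $\tilde a\le a\le\kappa$ at interior nodes. The same argument therefore applies with momentum and with variable length.

For the running time we use the commute-time identity (Chandra et al., 1996). In a finite connected network, the expected commute time between two vertices is twice the sum of the edge conductances, multiplied by the effective resistance between those vertices.

Apply this to the reachable part of the tree, with conductances $c$ as in Appendix B and with all leaves merged into one vertex. By the series and parallel laws, the effective resistance from the root to that vertex is $r_0$. Lemma B.1 gives $r_0\le\kappa(H-1)+m$. If $\hat V$ vanishes at nodes that are not live, then
$$\sum_vc(v)=\sum_{h=1}^H\mathbb E^\star[1/a_h]\le\kappa H.$$
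The expected number of steps is thus at most $2\kappa H(\kappa(H-1)+m)$. Substituting $m=\kappa H/\delta$ and $m=1$ gives the two bounds. ∎

### D.5 Details for Example 4.1 and the Action-Level Baseline

The KL divergence of a fair bit from a bit with odds $z$ is $\frac12\log(1+d(z))$. In Example 4.1, action-level sampling has odds $\kappa$ at each of the first $H-1$ positions. This gives the stated value.

For first-leaf VGB, all live nodes of depth $h$ share one value $r_h\ge(H-h)/\kappa$. By (1), the odds at position $h<H$ are
$$z_h=\frac{1+r_h}{1/\kappa+r_h}\in\Big[1,\;1+\frac\varepsilon{H-h+1}\Big],$$
and the last position is unbiased. Hence
$$D_{\rm KL}(\pi^\star\|\omega)\le\sum_{n\ge2}\frac{\varepsilon^2}{8n^2}\le\frac{\varepsilon^2}{12}.$$

On any instance satisfying Assumption 2.1, the conditional KL error of action-level sampling at position $h$ is
$$\log\mathbb E^\star[1/a_h\mid y_{<h}]+\mathbb E^\star[\log a_h\mid y_{<h}].$$
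Since $|\log a_h|\le\log\kappa$, Hoeffding's lemma bounds this by $(\log\kappa)^2/2$. Together with Example 4.1 and Pinsker's inequality, this gives the first row of the table in Section 1.3. ∎
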